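# Multi-Agent Consensus under Causal Jamming Attacks: Convergence and Worst-Case Times of Randomized Transmission Protocols

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cetinkaya, Kikuchi, Hayakawa and Ishii proved that ternary control, with one randomly timed transmission per slot, achieves finite-time practical consensus on connected undirected graphs under two types of duration-limited jamming. We extend their theorem to every directed graph and every causal attacker obeying the same duration bound. With Poisson transmission times, it suffices that each agent has infinite unjammed time.

We then study the worst-case expected consensus time under duration-limited jamming of a shared channel, as the tolerance $\varepsilon$ tends to zero with hold lengths and mean transmission spacing proportional to $\varepsilon$. For the slotted protocol on a connected undirected graph with at least three agents, this time stays bounded if and only if the jamming ratio is below $1/2$. Above $1/2$ it grows exponentially, and we find the exact exponent. For the Poisson protocol on a strongly connected graph, it has an explicit finite limit for every ratio below one. This limit is within a factor $e/(e-1)$ of what any timing rule with the same transmission rate and controller can achieve. On the same graphs, Poisson timing with state-dependent holds attains bounded expected time using only $O(\log(1/\varepsilon))$ expected transmissions per agent.

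## 1 Introduction

Agents that coordinate over a wireless channel are exposed to jamming. Since interference costs energy, a standard model limits the jammed portion of each time interval of length $t$ to $\kappa+\rho t$, where $\rho<1$ (De Persis and Tesi, 2015). This limit does not protect a deterministic schedule, which can be blocked by arbitrarily short pulses. Accordingly, Senejohnny, Tesi and De Persis (2015, 2018) also bound the attack frequency in their analysis of the ternary controllers of De Persis and Frasca (2013).

Cetinkaya, Kikuchi, Hayakawa and Ishii (2020) removed the frequency bound. In their protocol, which we call *slotted*, each agent transmits at a uniformly random instant in each slot of length $\Delta$. They prove almost sure finite-time practical consensus on connected undirected graphs, for deterministic attacks and for one specified communication-aware attack. Other adaptive strategies are not covered, and no bound on the consensus time is given.

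The available time bounds concern deterministic schedules, and they diverge as the tolerance $\varepsilon$ decreases. Without attacks, De Persis and Frasca (2013) obtain time $O(\varepsilon^{-1})$ and $O(\varepsilon^{-2})$ transmissions, although their simulations suggest a much weaker dependence of the time on $\varepsilon$. For an edge-based protocol under attacks of limited frequency and duration, the time bound of Senejohnny et al. (2018) has order $\varepsilon^{-2}$ when $\kappa>0$.

In this paper the attacker may follow any *causal* strategy, that is, any strategy that uses the past but cannot foresee a transmission. Our first main result, Theorem 3.6, shows that the slotted protocol achieves consensus on every directed graph against every causal attack obeying the duration bound. With Poisson transmission times, the duration bound can be replaced by infinite unjammed time. This weaker condition is also necessary for deterministic attacks on a shared channel, unless the agents start in consensus.

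Our other results concern the worst-case expected consensus time $W_\varepsilon$. They assume a strongly connected graph, a shared channel, $\kappa>0$, and initial states that differ by at most $R$. In the first two, an input is held for time $T=\theta\Delta$, where $\theta$ and $T/\varepsilon$ are fixed as $\varepsilon\to0$.

- For the slotted protocol with $\theta<1$ on undirected graphs with at least three agents, $W_\varepsilon$ stays bounded exactly when $\rho<1/2$. For $\rho>1/2$ we have $\Delta\log W_\varepsilon\to\kappa\eta$, where $\eta>0$ solves $e^\eta-1=\eta e^{\rho\eta}$ (Theorem 4.5).
- For the Poisson protocol and every $\rho\in(0,1)$,
$$W_\varepsilon\to\frac1{1-\rho}\Big(\kappa+\frac{R}{2(1-e^{-\theta})}\Big).$$
No timing rule with the same rate improves this by more than a factor $e/(e-1)$ (Theorem 4.6).
- For the Poisson protocol with holds proportional to the measured disagreement, and any $\Delta\ge\varepsilon$,
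$$W_\varepsilon\le \frac R2+c\,\frac{\kappa+\Delta\log(2+R/\varepsilon)}{(1-\rho)^2}.$$
Here $c$ depends only on the graph and the hold gain (Theorem 4.8). Even without jamming, inputs bounded by one need time $R/2-O(\varepsilon)$.

Our analysis does not use the quadratic Lyapunov functions of the works above. Termination follows from a weighted sum of absolute disagreements, which behaves much like the number of chips in chip-firing on directed graphs (Björner and Lovász, 1992). The time bounds follow from a maximum principle with a moving barrier built from hitting times.

Several ingredients are known. Poisson clocks are standard in gossip algorithms (Boyd et al., 2006). That they sample a non-anticipating environment without bias goes back to Wolff (1982), and memoryless timing is used as a defense by van Dijk et al. (2013). The exponent $\eta$ is a Cramér–Lundberg exponent (Asmussen, 2003). The time $R/2$ is that of the signum protocol with continuous communication on undirected graphs (Cortés, 2006). Matsume, Wang and Ishii (2020) treat a different ternary scheme on directed graphs, with malicious agents in place of jamming.

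Section 2 describes the attacks and the controller. Section 3 introduces the protocols and proves convergence. Section 4 treats consensus times, Section 5 gives a numerical example, and Section 6 concludes. Three lemmas are proved in the appendices.

We write $|S|$ for the Lebesgue measure of $S\subset\mathbb R$, $\mathbb 1[\cdot]$ for an indicator, and $z^+=\max\{z,0\}$. We set $\operatorname{sign}0=0$. The letter $c$ denotes constants that may change from line to line.

## 2 Multi-Agent Consensus Under Causal Jamming Attacks

Let $\mathcal G$ be a directed graph on $n\ge2$ agents. Agent $i$ polls a set $\mathcal N_i$ of $d^i$ other agents, and $d=\max_i d^i$. The dynamics are $\dot x^i=u^i$, with a deterministic initial state. Define the local disagreements and the *spread* by
$$y^i=\sum_{j\in\mathcal N_i}(x^j-x^i),\qquad r=\max_i x^i-\min_i x^i .$$
As in the earlier works, the target set is
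$$\mathcal D_\varepsilon=\{x\in\mathbb R^n:\ |y^i|<\varepsilon\text{ for all }i\}.$$
On a strongly connected graph its points have spread $O(\varepsilon)$; see (3) below.

### 2.1 Jamming Attacks

Let $N^i(t)$ count the communication attempts of agent $i$ up to time $t$. Attempts are instantaneous, and there are finitely many in each bounded interval.

An attack consists of processes $J^i(t)\in\{0,1\}$. An attempt at time $t$ succeeds if $J^i(t)=0$, and agent $i$ then learns $y^i(t)$. The number of successes and the unjammed time are
$$S^i(t)=\int_0^t(1-J^i)\,dN^i,\qquad F^i(t)=\int_0^t(1-J^i(s))\,ds .$$
The attack is *shared* if all $J^i$ coincide. We then write $J$ and $F$.

Let $(\mathcal H_t)$ be the usual augmentation of the filtration generated by all the counting processes and by a random seed of the attacker. The seed is independent of the attempt times.

**Definition 2.1.** An attack is *causal* if each $J^i$ is $(\mathcal H_t)$-predictable.

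A causal attacker may use the graph, the protocol, all states and all earlier attempts. Deterministic attacks are causal. So is the communication-aware attack of Cetinkaya et al. (2020), whose jamming intervals are closed, start at deterministic times and end at stopping times. Some restriction of this kind is needed, since an attacker that jams exactly at the attempt times blocks everything at no cost.

**Assumption 2.2.** There are constants $\kappa\ge0$ and $\rho\in(0,1)$ such that, almost surely,
$$\int_s^tJ^i(s')\,ds'\le\kappa+\rho(t-s)\qquad\text{for all }i\text{ and }0\le s\le t.$$

### 2.2 Ternary Control

Throughout, we fix $T^i>0$ with $2d^iT^i<\varepsilon$, and put
$$\alpha=\min_i(\varepsilon-2d^iT^i),\qquad T_0=\min_iT^i .$$
A success of agent $i$ at time $s$ with $|y^i(s)|\ge\varepsilon$ starts a *hold* with direction $\operatorname{sign}y^i(s)$. The hold is the interval
$$[s,s+T^i)\quad\text{(fixed rule)}\qquad\text{or}\qquad[s,s+T^i|y^i(s)|/\varepsilon)\quad\text{(proportional rule)}.$$
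The input $u^i(t)$ is the direction of the most recently started hold of agent $i$ that contains $t$. It is zero if there is no such hold.

The fixed rule is the controller of Cetinkaya et al. (2020). The proportional rule takes its hold lengths from De Persis and Frasca (2013).

The *consensus time* is
$$t_{\rm C}=\inf\{t\ge0:\ x(t)\in\mathcal D_\varepsilon,\ u(t)=0\}.$$
Once both conditions hold, no further hold starts and the state is constant. By right-continuity, a finite infimum is attained. Hence $t_{\rm C}$ is a stopping time, and $t_{\rm C}<\infty$ means convergence in finite time to a point of $\mathcal D_\varepsilon$.

## 3 Stochastic Communication Protocols for Consensus Under Causal Attacks

### 3.1 Slotted and Poisson Protocols

**Definition 3.1.** Fix $\Delta^i>0$. In the *slotted protocol*, the attempt times $t^i_k$ are independent and uniform on $[k\Delta^i,(k+1)\Delta^i)$, $k\ge0$. In the *Poisson protocol*, the $N^i$ are independent Poisson processes of rates $1/\Delta^i$.

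The intensity of $N^i$ in the Poisson protocol is $\lambda^i=1/\Delta^i$. In the slotted protocol it is the hazard rate
$$\lambda^i(t)=\frac{q^i(t)}{(k+1)\Delta^i-t}\ \ge\ \frac{q^i(t)}{\Delta^i},\qquad q^i(t)=\mathbb 1[k\Delta^i<t\le t_k^i], \tag{1}$$
for $t$ in the $k$th slot. Thus $q^i$ indicates that the attempt of the current slot is still pending.

We use three standard facts about counting processes (Brémaud, 1981; Liptser and Shiryaev, 1989; Meyer, 1971).

- **(F1)** For bounded predictable $Z$, the process $\int Z\,(dN^i-\lambda^i dt)$ is a square-integrable martingale with quadratic variation $\int Z^2dN^i$. In particular, under a causal attack $S^i$ has intensity $(1-J^i)\lambda^i$.
- **(F2)** A counting process almost surely tends to infinity on the event that its compensator does.
- **(F3)** Suppose $S^1,\dots,S^n$ have no common jumps and share the continuous compensator $F/\Delta$, with $F(\infty)=\infty$. For fixed $t_0$, there are independent Poisson processes $\Pi^i$ of rate $1/\Delta$, independent of $\mathcal H_{t_0}$, such that $S^i(t)-S^i(t_0)=\Pi^i(F(t)-F(t_0))$ for $t\ge t_0$.

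### 3.2 Finite-Time Consensus Analysis

The first three statements are deterministic. They hold for either hold rule and arbitrary success times. We begin with the sign-preservation property of De Persis and Frasca (2013).

**Lemma 3.2.** *During a hold of agent $i$ with direction $\sigma$, we have $\sigma y^i\ge\alpha$ and $u^i=\sigma$. Moreover, $\max_ix^i$ is nonincreasing and $\min_ix^i$ is nondecreasing.*

*Proof.* We have $|\dot y^i|\le2d^i$, and a hold started at $s$ has length at most $T^i|y^i(s)|/\varepsilon$. So during the hold,
$$\sigma y^i\ge|y^i(s)|(1-2d^iT^i/\varepsilon)\ge\alpha.$$
Overlapping holds therefore have the same direction. An agent with maximal state has $y^i\le0$, and hence $u^i\le0$. The minimum is treated in the same way. ∎

**Lemma 3.3.** *For every directed graph there is a constant $c_{\mathcal G}$ such that*
$$\sum_i\int_t^\infty|u^i(s)|\,ds\le c_{\mathcal G}\,r(t)\Big(1+\frac{r(t)}\alpha\Big),\qquad t\ge0.$$

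The proof is in Appendix A.

Call an interval $[a,b)$ *complete* if $b-a\ge T_0$ and every agent has a success in it.

**Theorem 3.4.** *On every directed graph, the number of pairwise disjoint complete intervals in $[t,t_{\rm C})$ is at most*
$$1+\frac{3c_{\mathcal G}}{T_0}\,r(t)\Big(1+\frac{r(t)}\alpha\Big). \tag{2}$$
*In particular, $t_{\rm C}<\infty$ if every agent has infinitely many successes.*

*Proof.* Let $[a,b)\subset[t,t_{\rm C})$ be complete. If no hold meets it, then $x$ is constant there and every agent observes $|y^i|<\varepsilon$. This gives $t_{\rm C}\le a$, a contradiction.

So some hold meets $[a,b)$. Holds have length at least $T_0$, and therefore the agents travel a total distance of at least $T_0$ during $[a-T_0,b+T_0)$.

For a disjoint family of complete intervals, each time belongs to at most three of these enlarged intervals. All enlarged intervals except possibly the first lie in $[t,\infty)$. Lemma 3.3 now gives (2). Finally, if every agent succeeds infinitely often, then $[0,\infty)$ contains infinitely many disjoint complete intervals, so $t_{\rm C}<\infty$. ∎

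This extends Theorem 3.3 of Cetinkaya et al. (2020) to directed graphs and makes it quantitative. It remains to produce the successes. For their communication-aware attack, those authors observed that a run of late attempts exhausts the attacker's budget. The intensity bound (1) lets us apply this idea to all causal attacks at once.

**Lemma 3.5.** *Let $Z_K=\sum_{m=1}^K(U_m-\rho)$, where the $U_m$ are independent and uniform on $[0,1]$. Consider the slotted protocol and a causal attack satisfying Assumption 2.2. For all $k\ge0$ and $K\ge1$,*
$$\mathbb P\big[\text{agent }i\text{ succeeds in }[k\Delta^i,(k+K)\Delta^i)\ \big|\ \mathcal H_{k\Delta^i}\big]\ \ge\ \frac1K\,\mathbb E\big[(Z_K-\kappa/\Delta^i)^+\big].$$

*Proof.* Let $\nu$ be the number of successes of agent $i$ in this interval, and take all integrals over the interval. By (F1), (1) and Assumption 2.2,
$$\mathbb E[\nu\mid\mathcal H_{k\Delta^i}]\ge\mathbb E\Big[\frac1{\Delta^i}\int(1-J^i)q^i\ \Big|\ \mathcal H_{k\Delta^i}\Big]\ge\mathbb E\Big[\Big(\frac1{\Delta^i}\int q^i-\rho K-\frac\kappa{\Delta^i}\Big)^+\ \Big|\ \mathcal H_{k\Delta^i}\Big].$$
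The variable $\int q^i/\Delta^i$ is a sum of $K$ independent uniform variables and is independent of $\mathcal H_{k\Delta^i}$. The claim follows because $\nu\le K\,\mathbb 1[\nu\ge1]$. ∎

We can now state the first main result.

**Theorem 3.6.** *Consider any directed graph, either hold rule with $2d^iT^i<\varepsilon$, and any causal attack, not necessarily shared.*

1. *Under the slotted protocol, Assumption 2.2 implies $t_{\rm C}<\infty$ almost surely.*
2. *Under the Poisson protocol, $t_{\rm C}<\infty$ almost surely on the event that $F^i(\infty)=\infty$ for all $i$.*
3. *Under the Poisson protocol, if $x(0)\notin\mathcal D_\varepsilon$ and all $F^i(\infty)$ are bounded by a deterministic constant, then $\mathbb P[t_{\rm C}=\infty]>0$.*

*Proof.* For part 1, choose $K$ with $(1-\rho)K>\kappa/\Delta^i$. The lower bound in Lemma 3.5 is then positive and independent of $k$. Applying it to consecutive blocks of $K$ slots shows that agent $i$ succeeds infinitely often, almost surely. Theorem 3.4 applies.

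For part 2, the compensator of $S^i$ is $F^i/\Delta^i$. The claim follows from (F2) and Theorem 3.4.

For part 3, let $S=\sum_iS^i$ and $A=\sum_iF^i/\Delta^i$, and suppose $A\le\bar A$. The bounded process $X=\mathbb 1[S=0]e^{A}$ satisfies $dX=-X(t-)(dS-dA)$, so it is a martingale. Hence $1=\mathbb EX(t)\le e^{\bar A}\,\mathbb P[S(t)=0]$ for all $t$. With probability at least $e^{-\bar A}$, no agent ever moves. ∎

Part 1 contains both consensus theorems in Section 4 of Cetinkaya et al. (2020). By parts 2 and 3, for a deterministic shared attack and $x(0)\notin\mathcal D_\varepsilon$, the Poisson protocol reaches consensus almost surely if and only if $F(\infty)=\infty$. In particular, the jammed fraction of time may tend to one.

Part 2 is false for the slotted protocol. With equal slot lengths, the causal attack $J=\max_iq^i$ blocks every attempt, although $F(t)/t\to1/(n+1)$.

## 4 Worst-Case Consensus Times

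In this section $\mathcal G$ is strongly connected, $\Delta^i=\Delta$, and $T^i=T=\beta\varepsilon$ for a fixed $\beta\in(0,1/(2d))$. We also fix $\kappa>0$, $\rho\in(0,1)$ and $R>0$. An attack is *admissible* if it is shared, causal and satisfies Assumption 2.2 with these constants. Define
$$W_\varepsilon=\sup\{\mathbb E\,t_{\rm C}:\ \text{the attack is admissible and }r(0)\le R\}.$$

Except in Lemma 4.1 and Section 4.4, we use the fixed rule and keep $\theta=T/\Delta$ fixed as $\varepsilon\to0$. For the slotted protocol we require $\theta<1$, as do Cetinkaya et al. (2020). Constants may depend on the fixed parameters, but never on $\varepsilon$, the attack or the initial state.

### 4.1 Decrease of the Spread

Consider the random walk that moves from $i$ to a uniformly chosen member of $\mathcal N_i$. Let $h_i^o$ be its expected hitting time of agent $o$ when started at $i$, and let $\bar h=\max_{i,o}h_i^o$. Then
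$$h^o_o=0,\qquad\sum_{j\in\mathcal N_i}(h^o_j-h^o_i)=-d^i\quad(i\ne o).$$
If $x\in\mathcal D_\varepsilon$, the vector $x-\varepsilon h^o$ has local disagreement $y^i+\varepsilon d^i>0$ at each $i\neq o$. Its maximum is therefore attained at $o$. Since $o$ is arbitrary,
$$x\in\mathcal D_\varepsilon\quad\Longrightarrow\quad r\le\bar h\varepsilon. \tag{3}$$

For $\mu\ge1$, let $C^i_\mu$ be the union of the intervals $[s,s+\mu T)$ over all success times $s$ of agent $i$. The next lemma is deterministic. It shows that both extreme states move inward at the rate at which these sets cover the time axis, up to an additive error.

**Lemma 4.1.** *Use either the fixed rule with $\mu=1$ or the proportional rule with any $\mu\ge1$. Let $P$ be 1-Lipschitz on $[t_0,t_1]$ and let $\delta\ge0$. Suppose that $r(t_0)\ge2(t_1-t_0)$ and*
$$|C^i_\mu\cap[s,t]|\ge P(t)-P(s)-\delta\qquad\text{for all }i\text{ and }t_0\le s\le t\le t_1 .$$
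*Then*
$$r(t_1)\le r(t_0)-2\big(P(t_1)-P(t_0)\big)+2(2\bar h+1)(\delta+\mu\varepsilon).$$

*Proof.* Let $o$ have minimal state at $t_0$, and let $\bar x=\max_ix^i(t_0)$. Put
$$D=\delta+\mu\varepsilon,\qquad z^i=x^i-2Dh^o_i,\qquad B(t)=\bar x+D-P(t)+P(t_0).$$
We claim that $z^i<B$ on $[t_0,t_1]$ for all $i$. At $t_0$ we have $z^i\le B-D$. The claim holds for $i=o$, because
$$z^o(t)\le\bar x-r(t_0)+(t-t_0)\le\bar x-(t-t_0)\le B(t)-D .$$

Suppose the claim first fails at time $t$, for an agent $i\ne o$. Let $s$ be the last time in $[t_0,t]$ with $z^i(s)=B(s)-D$. On $[s,t]$ we have $z^j\le B\le z^i+D$ for all $j$. Hence
$$y^i=\sum_{j\in\mathcal N_i}(z^j-z^i)-2Dd^i\le-Dd^i\le-\mu\varepsilon\qquad\text{on }[s,t].$$
By Lemma 3.2, $u^i\le0$ on $[s,t]$. Moreover, every success of agent $i$ in $[s,t]$ starts a downward hold of length at least $\mu T$. So $u^i=-1$ on $C^i_\mu\cap[s+\mu T,t]$, and
$$z^i(t)-z^i(s)\le-\big(P(t)-P(s)\big)+\delta+\mu T<B(t)-B(s)+D .$$
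This gives $z^i(t)<B(t)$, a contradiction.

The claim yields $\max_ix^i(t_1)\le\bar x-P(t_1)+P(t_0)+(2\bar h+1)D$. Apply the same argument to $-x$ and add the two inequalities. ∎

To apply the lemma, we divide time into windows of length
$$\ell=\Delta\lceil\varepsilon^{-2/7}\rceil,$$
which has order $\varepsilon^{5/7}$. For a process $P$ with 1-Lipschitz paths, define the *deficit* of window $m$ by
$$\delta_m=\max_i\ \sup_{m\ell\le s\le t\le(m+1)\ell}\Big(P(t)-P(s)-|C^i_1\cap[s,t]|\Big)\ \ge0 .$$

**Lemma 4.2.** *Given an admissible attack, define*
$$P(t)=\frac\theta2\Big(F(t)-\frac t2\Big)\quad\text{(slotted protocol)},\qquad P(t)=(1-e^{-\theta})F(t)\quad\text{(Poisson protocol)}.$$
*Then $P$ is 1-Lipschitz, and $\mathbb E[\delta_m\mid\mathcal H_{m\ell}]\le c\sqrt{\ell\varepsilon}$ for all $m$.*

The proof is in Appendix B.

**Proposition 4.3.** *Suppose that the process $P$ of Lemma 4.2 satisfies $P(t)\ge wt-b$ for all $t$ and all admissible attacks, with constants $w>0$ and $b\ge0$. Then*
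$$W_\varepsilon\le\frac{b+R/2}{w}+O(\varepsilon^{1/7}).$$

*Proof.* Take $\varepsilon$ so small that $\ell\ge\varepsilon$. Let $\nu=\lceil t_{\rm C}/\ell\rceil$, $r_m=r(m\ell)$ and $p_m=P((m+1)\ell)-P(m\ell)$. Each window $m<\nu$ is of one of three kinds.

- If $r_m\ge2\ell$, Lemma 4.1 gives $p_m\le\frac12(r_m-r_{m+1})+(2\bar h+1)(\delta_m+\varepsilon)$.
- If $r_m<2\ell$ and the window is not complete, some $C_1^i$ covers at most $T$ of it. Hence $p_m\le\delta_m+\varepsilon$.
- If $r_m<2\ell$ and the window is complete, we use $p_m\le\ell$. All such windows but the last end before $t_{\rm C}$. By Theorem 3.4, applied from the first of them, their number is at most $c\ell^2/\varepsilon^2$.

Put $\nu_k=\min\{\nu,k\}$. Summing over $m<\nu_k$ and using that $r$ is nonincreasing, we get
$$w\ell\nu_k-b\le P(\ell\nu_k)\le\frac R2+c\sum_{m<\nu_k}(\delta_m+\varepsilon)+c\,\frac{\ell^3}{\varepsilon^2}.$$
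The event $\{\nu>m\}$ belongs to $\mathcal H_{m\ell}$. Taking expectations and using Lemma 4.2 therefore gives
$$\big(w-c\sqrt{\varepsilon/\ell}\,\big)\,\ell\,\mathbb E\nu_k\le b+\frac R2+c\,\frac{\ell^3}{\varepsilon^2}.$$
Both $\sqrt{\varepsilon/\ell}$ and $\ell^3/\varepsilon^2$ are $O(\varepsilon^{1/7})$. Let $k\to\infty$ and use $t_{\rm C}\le\ell\nu$. ∎

### 4.2 Consensus Time Under the Slotted Protocol

The communication-aware attack of Cetinkaya et al. (2020) tries to block all agents. The following attack saves energy by blocking only a few.

**Lemma 4.4.** *Consider the slotted protocol and a nonempty set $I$ of agents. Put*
$$q=\max_{i\in I}q^i,\qquad X(t)=\int_0^t(q-\rho)\,ds,\qquad\tau=\inf\Big\{t:\ X(t)-\min_{s\le t}X(s)=\kappa\Big\}.$$
*The attack $J(t)=q(t)\mathbb 1[t\le\tau]$ is admissible, and almost surely it blocks all attempts of the agents in $I$ up to time $\tau$.*

*Let $V$ be the maximum of independent uniform variables on $[0,1]$, one for each member of $I$. If $z>0$ and $\mathbb Ee^{z(V-\rho)}\le1$, then*
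$$\mathbb E\tau\ge\frac\Delta2\Big\lfloor\frac12e^{z(\kappa/\Delta-2)}\Big\rfloor. \tag{4}$$

*Proof.* The process $J$ is adapted and left-continuous, hence predictable. Assumption 2.2 holds because
$$\int_s^t(J-\rho)\le X(\min\{t,\tau\})-X(\min\{s,\tau\})\le\kappa.$$
The attempts are blocked because $q^i(t^i_k)=1$ almost surely.

The process $X$ is 1-Lipschitz, and $X_m=X(m\Delta)/\Delta$ is a random walk whose steps are distributed as $V-\rho$. If $\tau<K\Delta$, then $X_l-X_m\ge\kappa/\Delta-2$ for some $m\le l<K$. For each $m$, the sequence $e^{z(X_l-X_m)}$, $l\ge m$, is a nonnegative supermartingale. The maximal inequality and a union bound over $m$ give
$$\mathbb P[\tau<K\Delta]\le Ke^{-z(\kappa/\Delta-2)}.$$
For $K=\lfloor e^{z(\kappa/\Delta-2)}/2\rfloor$ this is at most $1/2$, which proves (4). ∎

Let $\psi(z)=\log\big((e^z-1)/z\big)-\rho z$ be the cumulant generating function of $U_1-\rho$. It is strictly convex, with $\psi(0)=0$, $\psi'(0)=\frac12-\rho$ and $\psi(z)\to\infty$ as $z\to\infty$. For $\rho>1/2$ it therefore has a unique positive zero $\eta$.

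**Theorem 4.5.** *Consider the slotted protocol with fixed holds and $\theta\in(0,1)$ on a strongly connected graph, and let $\varepsilon\to0$.*

1. *If $\rho<1/2$, then $W_\varepsilon\le\dfrac{\kappa+R/\theta}{1/2-\rho}+O(\varepsilon^{1/7})$.*
2. *If $\rho>1/2$, then $\limsup\Delta\log W_\varepsilon\le\kappa\eta$.*
3. *If the graph is also undirected and $n\ge3$, then*
$$\liminf W_\varepsilon\ge\frac\kappa{1/2-\rho}\ \ (\rho<\tfrac12),\qquad W_\varepsilon\to\infty\ \ (\rho=\tfrac12),\qquad\Delta\log W_\varepsilon\to\kappa\eta\ \ (\rho>\tfrac12).$$

*Proof.* **Part 1.** Assumption 2.2 gives $F(t)\ge(1-\rho)t-\kappa$. Apply Proposition 4.3 with $w=\frac\theta2(\frac12-\rho)$ and $b=\theta\kappa/2$.

**Part 2.** Let $\xi=\psi'(\eta)\in(0,1-\rho)$. By Cramér's theorem,
$$\frac1K\log\mathbb P[Z_K\ge\xi K]\to-\big(\eta\xi-\psi(\eta)\big)=-\eta\xi\qquad(K\to\infty).$$
Take $K=\lceil(\kappa/\Delta+1)/\xi\rceil$. The lower bound $p$ in Lemma 3.5 then satisfies
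$$p\ge\frac1K\,\mathbb P[Z_K\ge\xi K]=e^{-(\kappa\eta+o(1))/\Delta}.$$

Divide time into blocks of $K\lceil\log(2n)/p\rceil$ slots. Given the past, each block is complete with probability at least $1/2$. By Theorem 3.4, at most $c\varepsilon^{-2}$ of the blocks starting before $t_{\rm C}$ are complete. So the expected number of blocks starting before $t_{\rm C}$ is at most $2c\varepsilon^{-2}$. Multiplying by the block length proves part 2.

**Part 3.** Take $x^1(0)=R$ and $x^j(0)=0$ for $j\ne1$, and let $\bar h\varepsilon<R$. We show that $x\notin\mathcal D_\varepsilon$ as long as agent 1 has had no success.

Initially $y^j\ge0$ for $j\ne1$. While no agent moves downward, $y^j$ can decrease only during a hold of agent $j$, and then $y^j\ge\alpha$. Thus $y^j$ stays nonnegative, and no first downward hold can start.

It follows that $\dot y^j\ge-d^j$ during the holds of agent $j$, and $\dot y^j\ge0$ otherwise. From its first hold on, agent $j$ therefore has $y^j\ge\varepsilon-d^jT>\varepsilon/2$.

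If $x\in\mathcal D_\varepsilon$, then by (3) every agent $j\ne1$ has moved. On an undirected graph $\sum_iy^i=0$, so $y^1<-(n-1)\varepsilon/2\le-\varepsilon$. This is a contradiction.

Consequently, the attack of Lemma 4.4 with $I=\{1\}$ gives $t_{\rm C}\ge\tau$. We treat the three ranges of $\rho$ in turn.

- If $\rho>1/2$, combine (4) for $z=\eta$ with part 2.
- If $\rho<1/2$, then $X(t)\to(\frac12-\rho)t$ in probability, uniformly on bounded intervals. Hence $\tau\to\kappa/(\frac12-\rho)$ in probability, and Fatou's lemma applies.
- If $\rho=1/2$, use the previous case and the fact that $W_\varepsilon$ is nondecreasing in $\rho$. ∎

The threshold $1/2$ has a simple origin. After an agent has made its attempt, the attacker knows that it is silent for the rest of the slot. Blocking that agent thus costs only half of the time on average.

### 4.3 Consensus Time Under the Poisson Protocol

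Under the Poisson protocol, past attempts reveal nothing about future ones, and the threshold disappears.

**Theorem 4.6.** *Consider fixed holds with $\theta>0$ on a strongly connected graph, and put $v=1-e^{-\theta}$.*

1. *Under the Poisson protocol, for every $\rho\in(0,1)$,*
$$\lim_{\varepsilon\to0}W_\varepsilon=\frac{\kappa+R/(2v)}{1-\rho}.$$
2. *Consider any family of timing rules such that, under each deterministic attack, $\Delta N^i(t)\to t$ in probability for all $i$ and $t$ as $\varepsilon\to0$. Then*
$$\liminf_{\varepsilon\to0}W_\varepsilon\ge\frac{\kappa+R/(2\min\{1,\theta\})}{1-\rho}.$$

*Proof.* The upper bound in part 1 is Proposition 4.3 with $w=v(1-\rho)$ and $b=v\kappa$.

For the lower bounds, take $r(0)=R$. Fix $\omega\in(0,\kappa)$ and put $t_0=(\kappa-\omega)/(1-\rho)$. Let the attacker jam $[0,t_0]$ and the intervals $[t_0+k\omega,\ t_0+(k+\rho)\omega]$, $k\ge0$.

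The function $\int_0^t(J-\rho)$ takes values in $[0,\kappa]$, so this attack is admissible. The function is at least $\kappa-\omega$ for $t\ge t_0$, so
$$F(t)\le\big((1-\rho)t-\kappa+\omega\big)^+ . \tag{5}$$

Fix $t$. The unjammed part $E$ of $[0,t]$ is a finite union of intervals that does not depend on $\varepsilon$. Up to time $t$, agent $i$ travels at most $|C_1^i\cap[0,t]|$.

Under the Poisson protocol this distance is at most $|C^i_1\cap E|+O(T)$. A point $s$ can lie in $C_1^i$ only if agent $i$ makes an attempt in $(s-T,s]$. These events have probability at most $v$, and they are independent for points more than $T$ apart. By Chebyshev's inequality, the distance is at most $vF(t)+o(1)$ in probability.

Under a timing rule as in part 2, we have $\Delta S^i(t)\to F(t)$ in probability. The distance is at most $\min\{F(t)+O(T),\,TS^i(t)\}$, which tends to $\min\{1,\theta\}F(t)$.

Let $v'$ be $v$ in the first case and $\min\{1,\theta\}$ in the second. If $(1-\rho)t<\kappa-\omega+R/(2v')$, then $2v'F(t)<R$ by (5). By (3), $\mathbb P[t_{\rm C}>t]\to1$. Take the supremum over such $t$, and then let $\omega\to0$. ∎

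The limit in part 1 does not depend on the graph or on the number of agents, although the rate of convergence may. The lower bound uses only deterministic attacks, so in the limit an adaptive attacker gains nothing against the Poisson protocol. Since $\min\{1,\theta\}/v\le e/(e-1)$, this protocol is optimal within that factor among the timing rules of part 2. The factor tends to one as $\theta\to0$ or $\theta\to\infty$.

### 4.4 Poisson Protocol with Proportional Holds

With fixed holds and $r(0)=R$, some agent needs at least $(R-\bar h\varepsilon)/(2\beta\varepsilon)$ successes. Cetinkaya et al. (2020) point out the communication load of their scheme and suggest combining randomization with self-triggering. We analyze one such combination, in which the measurement determines the hold length and the attempts remain Poisson. Constants in this subsection depend only on $\mathcal G$ and $\beta$.

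**Lemma 4.7.** *Under the proportional rule, there is a constant $\gamma\in(0,1)$ with the following property. Let $[a,b)$ consist of $2n$ consecutive intervals of length at least $\Lambda$, each containing exactly one success of every agent. If $\gamma\min\{r(a),\Lambda\}\ge\varepsilon$, then*
$$r(b)\le r(a)-\gamma\min\{r(a),\Lambda\}.$$

The proof is in Appendix C.

**Theorem 4.8.** *Consider the Poisson protocol with proportional holds on a strongly connected graph. There is a constant $c=c(\mathcal G,\beta)$ such that, for all $\Delta\ge\varepsilon>0$,*
$$\frac{R-\bar h\varepsilon}2\le W_\varepsilon\le\frac R2+c\,\frac{\kappa+\Delta\log(2+R/\varepsilon)}{(1-\rho)^2}.$$
*Each agent makes at most $W_\varepsilon/\Delta$ attempts in expectation up to time $t_{\rm C}$.*

*Proof.* The lower bound follows from (3) and $|u^i|\le1$. The last assertion is the optional stopping identity $\mathbb EN^i(t_{\rm C})=\mathbb Et_{\rm C}/\Delta$. For the upper bound, put $t_0=R/2$ and $\Xi=\Delta\log(2+R/\varepsilon)$.

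*Before time $t_0$.* By (F3) we can write $S^i=\Pi^i\circ F$. Let $\Gamma$ be the greatest length of a subinterval of $[0,t_0]$ on which some $\Pi^i$ has no jump. An interval longer than $2z$ contains a cell of the grid of mesh $z$. Hence
$$\mathbb P[\Gamma>2z]\le n(R/\Delta)e^{-z/\Delta}\qquad(z\ge\Delta),$$
which gives $\mathbb E\Gamma\le c\,\Xi$.

Let $\Lambda=(\kappa+\Gamma+\varepsilon)/(1-\rho)$. Every subinterval of $[0,t_0]$ of length $\Lambda$ has more than $\Gamma$ units of unjammed time, and so contains a success of every agent. With $\mu=\Lambda/T\ge1$, each $C^i_\mu$ thus contains $[\Lambda,t_0]$.

Apply Lemma 4.1 pathwise on $[0,r(0)/2]$, with $P(t)=t$ and $\delta=\Lambda$. Since $\mu\varepsilon=\Lambda/\beta$, we obtain $r(t_0)\le c\Lambda$. Therefore
$$\mathbb E\,r(t_0)\le c\,\frac{\kappa+\Xi}{1-\rho}. \tag{6}$$

*After time $t_0$.* Cut $[t_0,\infty)$ into intervals on each of which $F$ increases by $\Delta/\gamma$, and group them into blocks of $2n$. Call a block *good* if each of its intervals contains exactly one success of every agent. By (F3), each block is good with probability $(e^{-1/\gamma}/\gamma)^{2n^2}$, independently of the other blocks and of $\mathcal H_{t_0}$.

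By Lemma 4.7, a good block starting with spread $r\ge\varepsilon/\gamma$ reduces the spread by at least $\min\{\gamma r,\Delta\}$. So the spread is below $\varepsilon/\gamma$ after at most $r(t_0)/\Delta+c\log(2+R/\varepsilon)$ good blocks. Good blocks are complete. By Theorem 3.4, at most $c$ further good blocks start before $t_{\rm C}$. It follows that
$$\mathbb E\big[(F(t_{\rm C})-F(t_0))^+\big]\le c\,\big(\mathbb E\,r(t_0)+\Xi\big).$$
Assumption 2.2 gives $(1-\rho)(t_{\rm C}-t_0)\le\kappa+(F(t_{\rm C})-F(t_0))^+$. Together with (6), this proves the upper bound. ∎

With $\Delta=1/\log(1/\varepsilon)$, the expected consensus time stays bounded as $\varepsilon\to0$, and each agent makes $O(\log(1/\varepsilon))$ attempts in expectation. The agents need not know $\kappa$ or $\rho$. The lower bound holds for every controller with $|u^i|\le1$, so the leading term $R/2$ cannot be improved. The constant $c$ given by the proof grows very rapidly with $n$, and we have not optimized it.

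## 5 Numerical Example

We evaluate our formulas for the six-agent example of Cetinkaya et al. (2020), where $\varepsilon=0.02$, $\kappa=0.2$, $\rho=0.8$, $\Delta=0.001$ and $T=\Delta/1.01$. Under their communication-aware attack, they report a simulated consensus time of $12.79$.

Consider instead the attack of Lemma 4.4, with $I$ consisting of an agent with the largest initial state and one with the smallest. The spread then stays at its initial value until time $\tau$. For $z=7$,
$$\mathbb Ee^{7V}=\frac{2(6e^7+1)}{49}<269<e^{5.6}=e^{7\rho}.$$
So (4) applies, and it gives
$$\mathbb E\tau\ge0.0005\,\big\lfloor e^{1386}/2\big\rfloor>10^{598}.$$
Consensus still occurs almost surely by Theorem 3.6, but not on any usable time scale.

Now take the Poisson protocol with the same mean spacing. By (F3) and Assumption 2.2, each agent has its first success by expected time $(\kappa+\Delta)/(1-\rho)=1.005$ under every admissible attack. For these values of $\theta$, $\kappa$ and $\rho$, the limit as $\varepsilon\to0$ in Theorem 4.6 is approximately $1+3.98R$.

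## 6 Conclusion

The slotted protocol achieves practical consensus on every directed graph against every causal attack of limited duration. On a shared channel, however, a jamming ratio above one half lets the attacker delay it exponentially on every connected undirected graph with at least three agents. Poisson timing needs only infinite unjammed time for convergence. On strongly connected graphs with a shared channel and duration-limited attacks, it keeps the expected consensus time bounded as the tolerance decreases, and with proportional holds it does so with logarithmically many transmissions.

We have not determined the growth rate of the slotted consensus time at $\rho=1/2$. Sharp times for attacks on individual agents or links also remain to be found.

## References

Asmussen, S. (2003). *Applied Probability and Queues*, 2nd ed. Springer.

Björner, A. and L. Lovász (1992). Chip-firing games on directed graphs. *J. Algebraic Combin.* 1, 305–328.

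Boyd, S., A. Ghosh, B. Prabhakar and D. Shah (2006). Randomized gossip algorithms. *IEEE Trans. Inform. Theory* 52, 2508–2530.

Brémaud, P. (1981). *Point Processes and Queues: Martingale Dynamics*. Springer.

Cetinkaya, A., K. Kikuchi, T. Hayakawa and H. Ishii (2020). Randomized transmission protocols for protection against jamming attacks in multi-agent consensus. *Automatica* 117. arXiv:1802.01281.

Cortés, J. (2006). Finite-time convergent gradient flows with applications to network consensus. *Automatica* 42, 1993–2000.

De Persis, C. and P. Frasca (2013). Robust self-triggered coordination with ternary controllers. *IEEE Trans. Automat. Control* 58, 3024–3038. arXiv:1205.6917.

De Persis, C. and P. Tesi (2015). Input-to-state stabilizing control under denial-of-service. *IEEE Trans. Automat. Control* 60, 2930–2944.

Liptser, R. Sh. and A. N. Shiryaev (1989). *Theory of Martingales*. Kluwer.

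Matsume, H., Y. Wang and H. Ishii (2020). Resilient self/event-triggered consensus based on ternary control. arXiv:2012.13158.

Meyer, P.-A. (1971). Démonstration simplifiée d'un théorème de Knight. *Séminaire de Probabilités V*, 191–195. Springer.

Moreau, L. (2005). Stability of multiagent systems with time-dependent communication links. *IEEE Trans. Automat. Control* 50, 169–182.

Senejohnny, D., P. Tesi and C. De Persis (2015). Self-triggered coordination over a shared network under denial-of-service. arXiv:1504.06810.

Senejohnny, D., P. Tesi and C. De Persis (2018). A jamming-resilient algorithm for self-triggered network coordination. *IEEE Trans. Control Netw. Syst.* 5, 981–990. arXiv:1603.02563.

van Dijk, M., A. Juels, A. Oprea and R. L. Rivest (2013). FlipIt: The game of "stealthy takeover". *J. Cryptology* 26, 655–713.

Wolff, R. W. (1982). Poisson arrivals see time averages. *Oper. Res.* 30, 223–231.

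## A Proof of Lemma 3.3

Call a strongly connected component $\mathcal B$ *closed* if $\mathcal N_i\subset\mathcal B$ for all $i\in\mathcal B$. We first bound the motion in such a component. If $\mathcal B$ is a single agent, that agent never moves.

Otherwise, consider the walk on $\mathcal B$ that moves from $i$ to a uniformly chosen member of $\mathcal N_i$. Dividing its stationary probabilities by the degrees gives weights $\pi_i>0$ with
$$\pi_jd^j=\sum_{i\in\mathcal B:\,j\in\mathcal N_i}\pi_i,\qquad j\in\mathcal B.$$
Put
$$\Phi=\sum_{i\in\mathcal B}\pi_i|y^i|,\qquad\sigma^i=\operatorname{sign}y^i,\qquad f^i=\sum_{j\in\mathcal N_i}\big(|u^j|-\sigma^iu^j\big)\ge0 .$$
Lemma 3.2 gives $\sigma^iu^i=|u^i|$. Hence, almost everywhere,
$$\frac d{dt}|y^i|=\sigma^i\sum_{j\in\mathcal N_i}u^j-d^i|u^i|=\sum_{j\in\mathcal N_i}|u^j|-d^i|u^i|-f^i. \tag{7}$$
Multiply by $\pi_i$ and sum over $\mathcal B$. The first two terms on the right cancel, so $\dot\Phi=-\sum_i\pi_if^i$. Therefore
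$$\int_t^\infty f^i\le\Phi(t)/\pi_i\le c\,r(t).$$

Suppose agent $i$ moves in one direction and later in the other. By Lemma 3.2, in between there is an interval on which $|y^i|$ passes from $\alpha$ to $0$, with $0<|y^i|<\alpha$ in its interior. There $u^i=0$, so by (7) the integral of $f^i$ over this interval is at least $\alpha$.

Successive reversals give disjoint intervals. So agent $i$ reverses at most $c\,r(t)/\alpha$ times after time $t$. Between reversals it moves monotonically within a range of length $r(t)$. Its total motion is therefore at most $r(t)(1+c\,r(t)/\alpha)$.

Now let $\mathcal Q$ be the set of agents outside the closed components. Let $L_{\mathcal Q}$ be the matrix indexed by $\mathcal Q$ with diagonal entries $d^i$, entries $-1$ at $(i,j)$ for $j\in\mathcal N_i$, and zeros elsewhere. The walk leaves $\mathcal Q$ almost surely, so $L_{\mathcal Q}$ has a nonnegative inverse. Put $w^{\rm T}=\mathbf 1^{\rm T}L_{\mathcal Q}^{-1}\ge0$.

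Identity (7) holds for every agent, and it gives
$$\frac d{dt}\sum_{i\in\mathcal Q}w_i|y^i|\le-\sum_{j\in\mathcal Q}|u^j|+c\sum_{j\notin\mathcal Q}|u^j| .$$
Integrating, the motion in $\mathcal Q$ after time $t$ is at most $c\,r(t)$ plus $c$ times the motion in the closed components. All constants depend only on $\mathcal G$. ∎

## B Proof of Lemma 4.2

Both choices of $P$ are 1-Lipschitz, since $0\le\dot F\le1$. It suffices to bound the deficit of one agent and then sum over the agents. We drop the index $i$ and put $a=m\ell$. Below, $a\le s\le t\le a+\ell$, suprema are taken over this window, and expectations are conditional on $\mathcal H_a$.

*Slotted protocol.* An interval of length $T<\Delta$ contains at most two attempts. So each point is covered by at most two of the intervals forming $C_1$, and at most two successes occur in $(t-T,t]$. Hence
$$|C_1\cap[s,t]|\ge\frac T2\big(S(t)-S(s)-2\big).$$
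Define
$$M(t)=S(t)-S(a)-\int_a^t(1-J)\lambda,\qquad Q(t)=\int_a^t\Big(q-\frac12\Big).$$
By (1), $\Delta(1-J)\lambda\ge q-J$. Therefore
$$\Delta\big(S(t)-S(s)\big)\ge F(t)-F(s)-\frac{t-s}2+Q(t)-Q(s)+\Delta\big(M(t)-M(s)\big).$$
The deficit is thus at most $T+\theta\sup|Q|+\theta\Delta\sup|M|$.

By (F1), $M$ is a martingale with $\mathbb EM(a+\ell)^2\le\ell/\Delta$. At slot boundaries, $Q$ is a centered random walk with $\ell/\Delta$ steps of variance $\Delta^2/12$. Within a slot, $Q$ changes by at most $\Delta/2$. Doob's $L^2$ inequality now bounds the expected deficit by $c\sqrt{\ell\Delta}$.

*Poisson protocol.* Let $v=1-e^{-\theta}$. Let $g(t)=(T-t+t')^+$, where $t'$ is the latest success at or before $t$, and let $g=0$ before the first success. Then $C_1=\{g>0\}$. Put $Y=\Delta e^{-g/\Delta}\in(0,\Delta]$.

Between successes, $\dot Y=e^{-g/\Delta}\mathbb 1[g>0]$. At a success, $Y$ jumps by $\Delta(e^{-\theta}-e^{-g(t-)/\Delta})$. By (F1), $Y(t)-Y(a)$ is the sum of a martingale $M(t)$, with $\mathbb EM(a+\ell)^2\le\ell\Delta$, and the integral of the drift
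$$e^{-g/\Delta}\mathbb 1[g>0]+(1-J)\big(e^{-\theta}-e^{-g/\Delta}\big).$$
This drift is at most $\mathbb 1[g>0]-v(1-J)$. Indeed, the two are equal when $J=0$, and the inequality is clear when $J=1$. Integrating over $[s,t]$ gives
$$v\big(F(t)-F(s)\big)-|C_1\cap[s,t]|\le\Delta+2\sup|M| .$$
Doob's inequality again bounds the expectation by $c\sqrt{\ell\Delta}$. Since $\Delta=\beta\varepsilon/\theta$, the lemma follows. ∎

## C Proof of Lemma 4.7

We propagate the distance from the maximum along paths of the graph, as is customary for linear consensus (see, e.g., Moreau, 2005). For $t\ge a$, put $g^i(t)=\max_jx^j(a)-x^i(t)\ge0$. Then
$$y^i=\sum_{j\in\mathcal N_i}(g^i-g^j)\le d\,g^i .$$

Suppose an upward hold of agent $i$, started at $s$, is in progress at time $t\ge a$. Since $|\dot y^i|\le2d$ and $2d\beta<1$, its remaining length satisfies
$$\beta y^i(s)-(t-s)\le\beta y^i(t)\le g^i(t)/2 .$$
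Hence $g^i(t')\ge g^i(t)/2$ whenever agent $i$ has no success in $(t,t')$. Each agent has $2n$ successes in $[a,b)$. With $\chi=2^{-(2n+1)}$, we obtain
$$g^i(t')\ge\chi\,g^i(t),\qquad a\le t\le t'\le b. \tag{8}$$

Put
$$\zeta=\chi\beta/2,\qquad\gamma=\chi\zeta^{n-1},\qquad w=\min\{r(a),\Lambda\},\qquad G_k=\chi\zeta^kw .$$
Let $o$ have minimal state at time $a$. Define the *level* of agent $i$ as the length of a shortest path from $i$ to $o$, where each step leads from an agent to one that it polls. By strong connectivity, all levels are at most $n-1$.

We claim that an agent of level $k$ satisfies $g^i\ge G_k$ from the end of the $2k$th interval until time $b$. For $k=0$ the period is all of $[a,b]$, and the claim follows from $g^o(a)=r(a)$ and (8).

Let $i$ have level $k+1$, and let $s$ be its success in interval $2k+1$. Agent $i$ polls an agent of level $k$, so $y^i(s)\le d\,g^i(s)-G_k$. There are two cases.

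- If $g^i(s)\ge G_k/(2d)$, then $g^i(s)\ge\beta G_k/2$.
- Otherwise $y^i(s)<-G_k/2\le-\gamma w\le-\varepsilon$. The agent then moves downward for at least $\beta G_k/2$ units of time, and $\beta G_k/2\le\Lambda$.

In both cases, $g^i\ge\beta G_k/2$ at some time no later than the end of interval $2k+2$. By (8), $g^i\ge\chi\beta G_k/2=G_{k+1}$ from then until $b$. This proves the claim.

Thus $g^i(b)\ge G_{n-1}=\gamma w$ for all $i$. The maximum state has fallen by at least $\gamma w$, and the minimum has not decreased. ∎
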